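# A short proof of global convergence for a constrained Inexact-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Omega\subset\mathbb R^n$ be closed and convex, and let $F$ be continuous near $\Omega$ and continuously differentiable away from its zeros. Andreani and Martínez introduced an Inexact-Newton algorithm for $F(x)=0$, $x\in\Omega$. Their main theorem says that every limit point is a solution if the forcing parameter is eventually constant. A short proof of this theorem is given under the original hypotheses. One subsequence, selected by an auxiliary function, replaces the three cases of the original argument and closes a gap in one of them. Their stationarity and superlinear convergence theorems are also proved, the latter without its local uniqueness assumption.

**Keywords.** Inexact-Newton method, convex constraints, backtracking, global convergence.

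**AMS:** 65H10, 90C30

## 1 Introduction

We are concerned with the constrained system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is closed and convex and $F$ takes values in $\mathbb R^m$. Andreani and Martínez [1] proposed an Inexact-Newton method (see [4]) for (1) and applied it to complementarity problems. Related methods appear in [5], [7] and [8]. The basic convergence result, Theorem 3.1 of [1], states that all limit points solve (1) when the forcing parameter $\theta_k$ is increased only finitely often. It requires neither bounded iterates nor a Lipschitz or rank condition on the Jacobian.

The usual argument for backtracking methods (see [2], [5]) compares an accepted step with a failed trial made from the same point. It does not apply directly here, because the algorithm may move even when the sufficient decrease test fails. The only earlier proof of the theorem known to us, that of [1], fixes a convergent subsequence and distinguishes three cases. It works with the squared residual and extracts a further subsequence of convergent directions. One case rests on an inference that is not valid as written (see the Remark in Section 3).

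We choose the subsequence differently, as one along which

$$V_k=|x_k|+C\alpha_k$$

tends to its lower limit. Here $\alpha_k$ is the stepsize and $C$ is an explicit constant. On this subsequence the stepsizes tend to zero, whether or not the iterations are successful. The triangle inequality then finishes the proof.

The ingredients have precedents. The final estimate is the standard one for damped Inexact-Newton steps, as in Eisenstat and Walker [5]. Bounding a displacement by the decrease of a potential is the idea of Caristi's theorem [3]. Potentials containing the stepsize are used, for instance, by Paquette and Scheinberg [9], in a method whose failed iterations do not move. Our contribution is the use of $V_k$ to select the subsequence. No result of these papers, or of [1], is assumed.

Section 2 recalls the algorithm. Section 3 proves the main theorem and then the two other convergence theorems of [1]. Conclusions are drawn in Section 4.

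## 2 The Inexact-Newton Algorithm

Throughout, $F$ is continuous on an open set $\mathcal A\supset\Omega$ and continuously differentiable on $\{x\in\mathcal A \mid F(x)\ne0\}$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for an arbitrary norm on $\mathbb R^n$, and

$$r_k=\|F(x_k)\|.$$

A point $x_*\in\Omega$ is *stationary* if $F(x_*)=0$ or if $x_*$ minimizes $y\mapsto\|F(x_*)+F'(x_*)(y-x_*)\|$ over $\Omega$.

The parameters are $\sigma\in(0,1)$, $0<\kappa_1\le\kappa_2<1$, $\Delta>0$ and $\bar\rho\ge1$. The method starts from $x_0\in\Omega$, $\theta_0\in[0,1)$ and $\alpha_0=1$.

**Algorithm 2.1** (Andreani and Martínez [1]).

**Step 0.** *Termination.* Halt if $r_k=0$.

**Step 1.** *Direction.* Select any $d_k$ with

$$x_k+d_k\in\Omega,\qquad |d_k|\le\Delta,\qquad \|F(x_k)+F'(x_k)d_k\|\le\theta_k r_k, \tag{2}$$

and keep $\theta_{k+1}=\theta_k$. When there is none, put $\theta_{k+1}=(1+\theta_k)/2$, leave the point and the stepsize unchanged, and pass to iteration $k+1$.

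**Step 2.** *Success.* The iteration *succeeds* if

$$\|F(x_k+\alpha_kd_k)\|\le\Big(1-\frac{\sigma(1-\theta_k^2)}2\,\alpha_k\Big)r_k. \tag{3}$$

In that event put $\alpha_{k+1}=1$ and $x_{k+1}=x_k+\rho_k\alpha_kd_k$, with any $\rho_k\in[1,\bar\rho]$ for which $x_{k+1}\in\Omega$ and $r_{k+1}\le\|F(x_k+\alpha_kd_k)\|$.

**Step 3.** *Failure.* If (3) is violated, the iteration *fails*. Take any $\alpha_{k+1}\in[\kappa_1\alpha_k,\kappa_2\alpha_k]$. Put $x_{k+1}=x_k+\alpha_kd_k$ if the residual norm there is below $r_k$, and $x_{k+1}=x_k$ otherwise.

In [1] simple decrease is tested before (3). The order is immaterial, since (3) implies strict decrease. By construction $x_k\in\Omega$, $\alpha_k\in(0,1]$ and $\{r_k\}$ is nonincreasing. We consider only infinite sequences, since a finite one ends at a solution.

## 3 Convergence results

We begin with the main theorem.

**Theorem 3.1.** *If Algorithm 2.1 generates $\{x_k\}$ with $\theta_k=\theta<1$ for all large $k$, then $F$ vanishes at every limit point of $\{x_k\}$.*

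**Proof.** We consider only large $k$, so that $\theta_k=\theta$ and $d_k$ exists. Put $c=\sigma(1-\theta^2)/2$, and note that $0<c<1-\theta$. Suppose that $F\neq0$ at some limit point. By monotonicity and continuity, $r_k$ decreases to a limit $r>0$. Define

$$V_k=|x_k|+\frac{1+\Delta}{1-\kappa_2}\,\alpha_k .$$

A failure gives $|x_{k+1}-x_k|\le\Delta\alpha_k$ and $\alpha_{k+1}\le\kappa_2\alpha_k$, hence $V_k-V_{k+1}\ge\alpha_k$. A success gives $r_k-r_{k+1}\ge cr\alpha_k$. So, at every iteration,

$$\alpha_k\le\max\Big\{V_k-V_{k+1},\ \frac{r_k-r_{k+1}}{cr}\Big\}. \tag{4}$$

Since $\{x_k\}$ has a limit point, $\liminf V_k$ is finite. As $|x_k|\le V_k$, there is an infinite set $K$ of indices along which $V_k$ tends to this lower limit and $x_k$ tends to some $z\in\Omega$. Then $\limsup_{k\in K}(V_k-V_{k+1})\le0$, while $r_k-r_{k+1}\to0$. By (4), $\lim_{k\in K}\alpha_k=0$.

A success resets the stepsize to $1$. Therefore, for large $k\in K$, iteration $j=k-1$ fails. For these $j$ we have $\alpha_j\le\alpha_k/\kappa_1\to0$ and $|x_j-x_k|\le\Delta\alpha_j\to0$, so $x_j\to z$. Because $\|F(z)\|=r>0$, the map $F$ is $C^1$ near $z$. Since $|d_j|\le\Delta$, it follows that

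$$F(x_j+\alpha_jd_j)=(1-\alpha_j)F(x_j)+\alpha_j\big[F(x_j)+F'(x_j)d_j\big]+o(\alpha_j), \tag{5}$$

the remainder being $\alpha_j\int_0^1[F'(x_j+t\alpha_jd_j)-F'(x_j)]d_j\,dt$. Taking norms and using (2),

$$\|F(x_j+\alpha_jd_j)\|\le\big(1-(1-\theta)\alpha_j\big)r_j+o(\alpha_j).$$

Since $1-\theta>c$ and $r_j\ge r>0$, the right-hand side is eventually at most $(1-c\alpha_j)r_j$. So iteration $j$ succeeds, a contradiction. $\square$

**Remark.** The point $z$ need not be the limit point with which we started. The proof in [1] stays with a prescribed subsequence $\{x_k\}_{k\in K_0}$. In its case (ii), it infers that $\alpha_k\to0$ on $K_0$ from the fact that only finitely many iterations in $K_0$ succeed. However, successes outside $K_0$ also reset the stepsize.

For example, take $\Omega=\mathbb R$, $F(x)=\operatorname{sign}(x)\sqrt{|x|}$, $x_0=1$, $\Delta=2$, $\kappa_1=0.1$, $\kappa_2=0.9$, $\rho_k=1$, and the Newton directions $d_k=-2x_k$. The stepsize $1$ fails and leaves $x_k$ unchanged. Choose $1/4$ as the next stepsize. It halves $x_k$, and it succeeds because $1/\sqrt2<7/8<1-c/4$. Thus $x_k\to0$, yet every even iteration fails with $\alpha_k=1$. The example concerns only that inference, and agrees with the theorem.

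The next theorem covers the remaining possibility for $\theta_k$. Its proof is that of [1, Theorem 3.2] in direct form, and is included for completeness.

**Theorem 3.2.** *If the set $J=\{k\mid\theta_{k+1}>\theta_k\}$ is infinite, then all limit points of $\{x_k\}_{k\in J}$ are stationary.*

**Proof.** Each increase halves $1-\theta_k$, so $\theta_k\to1$. Let $x_k\to x_*$ along an infinite subset of $J$. We may assume that $F(x_*)\ne0$. Fix $y\in\Omega$ with $|y-x_*|<\Delta$. For large $k$ in this subset, $y-x_k$ meets the first two conditions in (2), so it violates the third. In the limit,

$$\|F(x_*)+F'(x_*)(y-x_*)\|\ge\|F(x_*)\|.$$

The left-hand side is convex in $y$. Hence $x_*$, being a local minimizer on $\Omega$, is a global one. $\square$

Finally, we prove Theorem 3.5 of [1]. There, Q-superlinear convergence is obtained under the additional assumption of Strong Local Unicity, which we do not need. We bound the error by summing the steps, as is customary for problems with nonisolated solutions (see, for example, [6]).

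**Theorem 3.3.** *Suppose that $\{x\in\Omega\mid\|F(x)\|\le r_0\}$ is bounded and that $F'$ exists and is Lipschitz on $\Omega$ with constant $L$. Suppose also that, for every $k$, Algorithm 2.1 finds a direction with*

$$\|F(x_k)+F'(x_k)d_k\|\le t_kr_k,\qquad\|d_k\|\le\beta r_k, \tag{6}$$

*where $t_k\to0$ and $\beta>0$. Then $\alpha_k=1$ for all large $k$, $r_{k+1}/r_k\to0$, and $\{x_k\}$ converges R- and Q-superlinearly to a solution of (1).*

**Proof.** The parameter $\theta_k$ is constant and $\{x_k\}$ is bounded, so Theorem 3.1 gives $r_k\to0$. Thus $u_k=t_k+L\beta^2r_k/2\to0$. At any index $k$, the remainder in (5) has norm at most $L\alpha_k^2\|d_k\|^2/2$. By (6) and $\alpha_k\le1$,

$$\|F(x_k+\alpha_kd_k)\|\le\big(1-(1-u_k)\alpha_k\big)r_k .$$

Comparison with (3) shows that all late iterations succeed. Hence, for large $k$,

$$\alpha_k=1,\qquad r_{k+1}\le u_kr_k\le r_k/2,\qquad\|x_{k+1}-x_k\|\le\bar\rho\beta r_k .$$

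Summing, we see that $x_k$ converges to a solution $x_*$ and that $\|x_k-x_*\|\le2\bar\rho\beta r_k$ for large $k$. This is R-superlinear convergence.

Let $M$ bound $\|F'\|$ on the intersection of $\Omega$ with a closed ball containing the iterates. Then $r_k\le M\|x_k-x_*\|$, and for large $k$,

$$\|x_{k+1}-x_*\|\le2\bar\rho\beta\,u_kr_k\le2\bar\rho\beta M\,u_k\|x_k-x_*\|.$$

Since $u_k\to0$, the convergence is Q-superlinear. $\square$

## 4 Conclusions

The global convergence theorem of Andreani and Martínez reduces to inequality (4) and the expansion (5). If the residuals stayed away from zero at a limit point, (4) would produce failed iterations with vanishing stepsizes near a point where $F$ is smooth, and (5) excludes such failures. The proof of Theorem 3.1 uses no property of the Euclidean norm beyond the norm axioms, and it needs no bound on the extrapolation factors $\rho_k$.
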